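# A receptive-field barrier for post-processing inverse problem solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learned solvers for imaging inverse problems apply a linear pre-inverse and then a convolutional network. Nguyen et al. (2026) described them by a local equivariant MMSE (LE-MMSE) estimator, and left open how accurate it can be and which pre-inverse to use. We answer both questions for independently sampled Fourier coefficients of bounded, stationary, locally generated images, at a fixed noise level, as the number $N$ of pixels grows. For all but countably many noise levels, the best risk over all linear pre-inverses and all networks with receptive field $1\ll P\ll N$ converges to that of an explicit Gaussian denoising problem. Zero-filling attains it. The same lower bound holds for finite-precision U-Nets of any depth whose channel counts grow more slowly than the pooled area. For i.i.d. pixels and uniform sampling, the gain from $P$ arbitrary linear features over a pixelwise rule has exact order $(P/N)\log(eN/P)$. If these pixels also take finitely many values, with entropy below half the sampling rate, unrolled networks reach arbitrarily small error at small noise, while post-processing has an error floor. The main tool is a non-asymptotic Fisher information inequality for general linear operators.

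## 1 Introduction

An image $x\in[0,1]^N$ on a periodic square grid is observed through
$$y=Ax+\sigma z,\qquad A\in\mathbb R^{M\times N},\quad z\sim\mathcal N(0,I_M),\quad\sigma>0 .$$
The risk of an estimator is $R(\hat x)=N^{-1}\mathbb E\|\hat x(y)-x\|^2$.

A *post-processing* solver applies a network to $By$, where $B$ is a linear pre-inverse (Jin et al., 2017). An *unrolled* solver alternates networks with applications of $A$, and tends to do better in MRI benchmarks (Muckley et al., 2021). We ask whether a better pre-inverse, a larger receptive field or more training data could close this gap.

**Post-processing estimators.** Nguyen et al. (2026) model a convolutional network by $\hat x_n=f(\Pi_nBy)$, where $\Pi_n$ extracts the square patch of $P$ pixels around $n$. The best $f$ is the LE-MMSE estimator. We call it the *population* LE-MMSE when $f$ is optimized for the true law of $x$. Our lower bounds hold for a larger class.

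**Definition 1.1 (Post-processing class).** Cut the image into square blocks whose side does not depend on $N$. An estimator belongs to $\mathcal C(P,\beta)$ if on each complete block $\Lambda$ it has the form
$$\hat x_\Lambda=f_\Lambda\big(Q_\Lambda y,\ \mu_\Lambda(y)\big).$$
Here $Q_\Lambda\in\mathbb R^{P\times M}$, the maps $f_\Lambda$ and $\mu_\Lambda$ are measurable, and the *message* $\mu_\Lambda$ takes at most $e^{\beta|\Lambda|}$ values. All three may depend on $A$, $\sigma$ and the law of $x$.

With one-pixel blocks and $\beta=0$, this class contains the LE-MMSE for every $B$ and every training set independent of the test image. The messages account for the coarse levels of a U-Net.

**Definition 1.2 (Local image models).** An image $x\in[0,1]^N$ is *$\kappa$-local* if each $x_j$ is a function of a subfamily $\xi_{V_j}$ of independent latent variables, and each set $I_j=\{j\}\cup\{k:V_k\cap V_j\ne\emptyset\}$ has at most $\kappa$ elements. It is a *stationary local model* if $x_j=\Phi(\xi_{j+[-r,r]^2})$, with i.i.d. latents on the grid and a fixed measurable $\Phi$.

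Any fixed stride-one convolutional generator with i.i.d. input and output in $[0,1]$ is a stationary local model. The pixels need not have a density.

**Related works.** Nguyen et al. (2026), following Kamb and Ganguli (2025), compute the LE-MMSE on a finite training set. They describe a trade-off in the choice of $B$ but do not optimize it. Hunt et al. (2026) study how the amount of data limits the useful patch size. Our barrier persists with infinite data.

Chodosh and Lucey (2020) show experimentally that the structure of $A$ affects convolutional solvers. Existing lower bounds concern one-hidden-layer ReLU networks for sparse recovery (Bamberger et al., 2023) and first-order methods with Gaussian designs (Celentano et al., 2020). They do not cover arbitrary functions of freely chosen linear features.

The view of random aliasing as noise goes back to Lustig et al. (2007), and the noise spectrum in (2) below is that of the colored aliasing model of Millard et al. (2020). Guo et al. (2002) prove asymptotic normality for the outputs of specific linear receivers, and Reeves (2017) treats growing numbers of random projections. Our features are chosen after seeing $A$, and their joint law can be far from Gaussian. We therefore control Fisher information in a few directions only, in the spirit of Johnson and Barron (2004). Selecting pixel offsets from the point spread function appears in Cheng et al. (2026), who bound the resulting truncation error of $A^\top A$.

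**Contributions.**

1. For local models and general $A$, we bound what $P$ linear features can add to one explicit statistic by the energy of its largest interference coefficients (Section 2).
2. For stationary local models and incoherent Fourier masks, we find the optimal limiting risk at all but countably many noise levels. We extend the lower bound to U-Nets (Section 3.2).
3. For i.i.d. pixels and uniform random masks, we find the exact order of the gain from $P$ features (Section 3.3).
4. For such pixels with finitely many values and low entropy, we separate post-processing from unrolling (Section 3.4).

All proofs are in the appendices. Logarithms are natural and $\bar x=x-\mathbb Ex$. For a family $h=(h_j)$ of numbers or vectors, set
$$\mathcal E_P(h)=\max_{|J|\le P}\sum_{j\in J}\|h_j\|^2 .$$
Then $\mathcal E_P^{1/2}$ is a norm, and $\mathcal E_{cP}\le c\,\mathcal E_P$ for integers $c\ge1$.

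## 2 General forward operators

Let $x$ be $\kappa$-local. Split its pixels into a target set $S$ and a set $O$ that share no latent variable. Assume that the submatrix $A_S$ is injective, and define
$$\Sigma=A_O\operatorname{Cov}(x_O)A_O^\top+\sigma^2I,\qquad \Gamma=A_S^\top\Sigma^{-1}A_S,\qquad U=\Sigma^{-1}A_S\Gamma^{-1/2}.$$
The whitened matched filter is
$$w=U^\top(y-A_O\mathbb Ex_O)=\Gamma^{1/2}x_S+\eta,\qquad \eta=\sum_{j\in O}h_j\bar x_j+\sigma U^\top z, \tag{1}$$
where $h_j=U^\top Ae_j$. The interference $\eta$ has identity covariance. For $n\in S$, let $g_n(w)$ be the posterior mean of $x_n$ computed as if $\eta$ were Gaussian.

**Theorem 2.1 (Value of $P$ linear features).** Let $\lambda=\|A\|^2/\sigma^2$ and
$$\varepsilon=\kappa^5(1+\lambda)^2\,\mathcal E_{P+|S|}(h).$$
For every $Q\in\mathbb R^{P\times M}$ the following hold.

1. There is a random vector $W^\perp$ such that $Qy$ is a function of $(w,W^\perp)$ and
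$$\mathrm{KL}\big(\mathrm{Law}(x_S,\eta,W^\perp)\ \big\|\ \mathrm{Law}(x_S)\otimes\mathcal N(0,I)\otimes\mathrm{Law}(W^\perp)\big)\le2\varepsilon .$$
2. For every $n\in S$ and every measurable $f$,
$$\mathbb E(f(Qy)-x_n)^2\ \ge\ \mathbb E(g_n(w)-x_n)^2-\varepsilon .$$

Up to the constant, $P$ features are worth no more than the energy of the $P+|S|$ strongest interferers. No factor growing with $P$ multiplies this energy, which is what lets us reach every $P=o(N)$.

## 3 Accelerated MRI

### 3.1 Masks and the equivalent denoising problem

Write $\varphi(D)$ for the Fourier multiplier with symbol $\varphi$. A mask is the indicator $\chi$ of a symmetric set of grid frequencies. In real coordinates, the sampling operator satisfies $AA^\top=I$ and $A^\top A=\chi(D)$. Zero-filling is $B=A^\top$.

Fix a continuous even sampling density $p:\mathbb T^2\to(0,1]$. The *aliasing kernel* of the mask is
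$$k=(\chi-p)(D)e_0 .$$
A random *point mask* keeps each pair $\pm\omega$ independently with probability $p(\omega)$. A random *line mask* does the same with pairs of lines $\pm\omega_1$, with $p$ depending on $\omega_1$ only.

A stationary local model also defines a field on $\mathbb Z^2$, whose power spectrum $s(\omega)$ is a trigonometric polynomial. For a positive continuous even function $\gamma$, let $\operatorname{mmse}(\gamma)$ be the least mean square error in estimating $x_0$ from the whole field $\gamma^{1/2}(D)\bar x+Z$. Here $Z$ is standard white Gaussian noise. The relevant precision is
$$\gamma(\omega)=\frac{p(\omega)}{\sigma^2+(1-p(\omega))\,s(\omega)} . \tag{2}$$

### 3.2 The optimal risk and the optimal pre-inverse

**Theorem 3.1 (Receptive-field barrier).** Fix a stationary local model, $p$ and $\sigma$. Consider deterministic masks and integers $P=P_N\ge1$ such that $\mathcal E_P(k)\to0$ as $N\to\infty$.

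1. Every sequence of estimators in $\mathcal C(P,\beta)$ satisfies
$$\liminf_{N\to\infty}R(\hat x)\ \ge\ \operatorname{mmse}(\gamma+t)-\frac{4\beta}{t}\qquad\text{for all }t>0 .$$
2. If $P\to\infty$, the population LE-MMSE with zero-filling satisfies $\limsup R\le\operatorname{mmse}(\gamma)$.

Call $\sigma$ *regular* if $\operatorname{mmse}(\gamma+t)\to\operatorname{mmse}(\gamma)$ as $t\downarrow0$.

**Corollary 3.2 (Exact risk).** For a given stationary local model and $p$, all but countably many $\sigma$ are regular. Fix a regular $\sigma$ and let $P\to\infty$, with $P=o(N)$ for point masks or $P=o(\sqrt N)$ for line masks. Then, in probability over the mask,
$$\inf_{B,\,f}R\big((f(\Pi_nBy))_n\big)\longrightarrow\operatorname{mmse}(\gamma).$$
Zero-filling attains this limit. The limit is unchanged if every pixel has its own $P$ linear features and its own function.

A deep U-Net sees the whole image, but distant information reaches a pixel only through coarse feature maps. This does not break the barrier.

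**Corollary 3.3 (U-Nets).** Fix a stationary local model and a regular $\sigma$, and use point or line masks. Apply a U-Net of any depth to $By$, for any $B\in\mathbb R^{N\times M}$. Assume that:

- level $j$ is subsampled by $2^j$ in each direction and has at most $c_j$ channels, for a fixed sequence $c_j=o(4^j)$;
- the kernel sizes, the number of layers per level and the number of bits per activation are bounded.

Then, uniformly over $B$ and the weights, $R\ge\operatorname{mmse}(\gamma)-o(1)$ in probability.

The usual design, which doubles the channels at each level, satisfies the first condition.

### 3.3 Influence of the receptive field

Now let the pixels be i.i.d. with variance $v>0$, and use a point mask with $p\equiv\delta\in(0,1)$. Then $\gamma$ is constant, $\operatorname{mmse}$ is the scalar denoising error, and every $\sigma$ is regular.

For $S=\{0\}$, the rule $g_0(w)$ of Section 2 is a scalar denoiser applied to one zero-filled pixel. Let $R_0$ be its risk. Let $R^\star(P)$ be the infimum of $\mathbb E(f(Qy)-x_0)^2$ over all $Q\in\mathbb R^{P\times M}$ and all measurable $f$.

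**Theorem 3.4 (Receptive-field law).** In this setting, $R_0\to\operatorname{mmse}(\gamma)$ in probability. For each $\epsilon>0$ there are $c,C>0$, independent of $N$, such that for large $N$, with probability at least $1-\epsilon$,
$$c\,\frac PN\log\frac{eN}P\ \le\ R_0-R^\star(P)\ \le\ C\,\frac PN\log\frac{eN}P\qquad\text{for all }2\le P\le N .$$
For fixed $\alpha\in(0,1)$ and large $N$, the population LE-MMSE with zero-filling and square patches of size $P\ge\alpha N$ has risk at most $R_0-c\alpha$, with probability at least $1-\epsilon$.

The range $P=o(N)$ in Corollary 3.2 therefore cannot be enlarged.

### 3.4 Post-processing and unrolled estimators

Consider unrolled networks with $x^0=\mathbb Ex$ and
$$x^t=g_t\Big(\frac1t\sum_{i=1}^t\big[x^{i-1}+B_i(y-Ax^{i-1})\big]\Big),\qquad t=1,\dots,T, \tag{3}$$
where each $g_t$ acts on single pixels and each $B_i$ is a weighted zero-filling.

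**Theorem 3.5 (Separation).** In the setting of Section 3.3, suppose that the pixels take finitely many values and that their entropy $H$ satisfies $2H<\delta$.

1. For every $\sigma>0$, post-processing with any $B$ and $P=o(N)$ has asymptotic risk at least
$$\operatorname{mmse}\Big(\frac{\delta}{(1-\delta)v}\Big)>0,$$
in probability over the mask. So do the U-Nets of Corollary 3.3.
2. For every $\epsilon>0$ there are $T$ and $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and large $N$, networks of the form (3) have risk at most $\epsilon$ on average over the mask.

The new content is the first part. Iterative recovery is well understood for Gaussian and semirandom matrices (Bayati and Montanari, 2011; Dudeja et al., 2023). We prove the second part directly for our operator, using the independent batches of measurements of Gross (2011).

## 4 Discussions and conclusion

### 4.1 Perspective and future works

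The results of Section 3 are asymptotic, with $\sigma$ fixed. The factor $(1+\lambda)^2$ in Theorem 2.1 is large at clinical noise levels, and we have not optimized it. We treat real images, a single coil and finite-range priors. Equispaced masks have concentrated aliasing kernels, so Theorem 3.1 does not apply to them. The exact risk for $P$ proportional to $N$ remains open.

### 4.2 Conclusion

In the setting of Corollary 3.2, the best post-processing network is a Gaussian denoiser for the aliasing, and neither more data nor a learned pre-inverse improves its limiting risk. With point masks, beating this risk within Definition 1.1 takes order $N$ linear features per block or a positive message rate per pixel. Unrolled networks carry such messages through their data-consistency steps.

## References

- Bamberger, Heckel, Krahmer (2023). Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.
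- Bayati, Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*. Oxford University Press.
- Celentano, Montanari, Wu (2020). The estimation error of general first order methods. *COLT*.
- Chen, Shao (2004). Normal approximation under local dependence. *Ann. Probab.*
- Cheng et al. (2026). Don't guess pixels. Learn relations! Complex operators for MRI reconstruction. arXiv:2611.35147.
- Chodosh, Lucey (2020). When to use convolutional neural networks for inverse problems. arXiv:2003.13820.
- Dudeja, Lu, Sen (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*
- Gross (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
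- Guo, Verdú, Rasmussen (2002). Asymptotic normality of linear multiuser receiver outputs. *IEEE Trans. Inf. Theory*.
- Hunt, Kamb, Ganguli (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- Jin, McCann, Froustey, Unser (2017). Deep convolutional neural network for inverse problems in imaging. *IEEE Trans. Image Process.*
- Johnson, Barron (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields*.
- Kamb, Ganguli (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.
- Lustig, Donoho, Pauly (2007). Sparse MRI: the application of compressed sensing for rapid MR imaging. *Magn. Reson. Med.*
- Millard, Hess, Mailhé, Tanner (2020). Approximate message passing with a colored aliasing model for variable density Fourier sampled images. *IEEE Open J. Signal Process.*
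- Muckley et al. (2021). Results of the 2020 fastMRI challenge for machine learning MR image reconstruction. *IEEE Trans. Med. Imaging*.
- Nguyen, Do, Pauwels, Weiss (2026). An analytic theory of convolutional neural network inverse problems solvers. arXiv:2601.10334.
- Reeves (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

## A Mathematical formalism

### A.1 Preliminaries

We use the following standard facts.

**(F1)** We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and the Efron–Stein inequality. The Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ holds for standard Gaussian inputs, and for convex $F$ with independent inputs in $[0,1]$. The log-Sobolev inequality bounds the relative entropy to $\mathcal N(0,I)$ by half the relative Fisher information. See Boucheron et al. (2013).

**(F2)** Let $Y=\sqrt t\,X+Z$, with $Z$ standard Gaussian and independent of $(X,\mathcal G)$. The I-MMSE formula (Guo et al., 2005) gives
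$$\tfrac t2\,\mathbb E\|X-\mathbb E[X|\mathcal G,Y]\|^2\le I(X;Y|\mathcal G)\le\tfrac t2\,\mathbb E\|X-\mathbb E[X|\mathcal G]\|^2 .$$
For a scalar with finitely many values, it also gives $\int_0^\infty\operatorname{mmse}=2H$.

**(F3)** Let $x$ be $\kappa$-local with $\kappa$ fixed. If $\|a\|_2$ is bounded, $\|a\|_\infty\to0$ and $\operatorname{Var}\langle a,x\rangle$ converges, then $\langle a,\bar x\rangle$ is asymptotically Gaussian (Chen and Shao, 2004).

**(F4)** Precisions of independent Gaussian observations add. An observation with smaller precision can be simulated from one with larger precision by linear filtering and adding noise. This holds for precision matrices and for precision spectra.

### A.2 A directional Fisher information inequality

**Lemma A.1.** Let $x$ be $\kappa$-local and let $W=G\bar x+z\in\mathbb R^d$, where $z$ is an independent standard Gaussian and $\|G\|^2\le\lambda$. Let $\Sigma_W$ be the covariance of $W$, and $\rho=-\nabla\log p_W$. There are $t_j\in[0,1]$ with $\sum_jt_j\le\kappa^2\lambda d$ such that, for all $b\in\mathbb R^d$,
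$$\mathbb E\big(\langle\Sigma_Wb,\rho(W)\rangle-\langle b,W\rangle\big)^2\le(\kappa^3+4\lambda\kappa^2)\sum_jt_j\,(G^\top b)_j^2 . \tag{4}$$

*Proof.* Put $C=\operatorname{Cov}(x)$, $h=G^\top b$ and $\theta=G^\top z$. We have $\rho(W)=\mathbb E[z|W]$ and $\Sigma_W=GCG^\top+I$. The variable squared in (4) is therefore
$$\mathbb E\big[\langle h,C\theta-\bar x\rangle\,\big|\,W\big].$$

**The weights.** Let $\pi_j$ be the law of $\xi_{V_j}$, and let $\hat\pi_j$ be its conditional law given $W$ and the other latents. Set $t_j=\mathbb E\,\mathrm{TV}(\hat\pi_j,\pi_j)^2$. Only the pixels in $I_j$ depend on $\xi_{V_j}$. By Pinsker's inequality, (F2) and Cauchy–Schwarz,
$$t_j\le\tfrac12I(\xi_{V_j};W\,|\,\xi_{V_j^c})\le\tfrac14\mathbb E\big\|G(x-\mathbb E[x|\xi_{V_j^c}])\big\|^2\le\kappa\sum_{k\in I_j}\|Ge_k\|^2 .$$
Hence $\sum_jt_j\le\kappa^2\|G\|_F^2\le\kappa^2\lambda d$.

**Reduction to local terms.** Let $m_j$ be the mean of $\bar x_j$ under $\hat\pi_j$. Its mean under $\pi_j$ is zero, so $\mathbb Em_j^2\le t_j$. Also $\mathbb E[m_j|W]=\mathbb E[\bar x_j|W]$. By Jensen's inequality, the left side of (4) is at most the variance of the centered variable
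$$F=\sum_jh_j\big(m_j-(C\theta)_j\big).$$
Let $x'$ be the image obtained by replacing $\xi_{V_j}$ with $\xi'$. Bayes' formula gives
$$\hat\pi_j(d\xi')\propto\exp\big(\langle x'-x,\theta\rangle-\tfrac12\|G(x'-x)\|^2\big)\,\pi_j(d\xi'). \tag{5}$$
Thus $m_j$ depends only on $\theta_{I_j}$ and on the latents of the pixels in $I_j$.

**Variance due to the image.** Given $z$, the variables $m_j$ and $m_k$ are independent unless a pixel of $I_j$ shares a latent with a pixel of $I_k$. For each $j$ there are at most $\kappa^3$ such $k$. So
$$\mathbb E\operatorname{Var}(F|z)\le\kappa^3\sum_jh_j^2t_j .$$

**Variance due to the noise.** Let $\phi_j(\theta)=\mathbb E_\xi m_j-(C\theta)_j$. By (5), $\partial m_j/\partial\theta_k=\operatorname{Cov}_{\hat\pi_j}(x_j,x_k)$. Since $x_j$ is independent of $\xi_{V_j^c}$, we have $C_{jk}=\mathbb E_\xi\operatorname{Cov}_{\pi_j}(x_j,x_k)$. Therefore
$$\partial_k\phi_j=\mathbb E_\xi\big[\operatorname{Cov}_{\hat\pi_j}(x_j,x_k)-\operatorname{Cov}_{\pi_j}(x_j,x_k)\big].$$
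This vanishes for $k\notin I_j$.

Write a covariance as half the expected product of the differences between two independent copies. For $[0,1]$-valued variables, this shows that a change of law changes the covariance by at most $2\,\mathrm{TV}$. Hence $\mathbb E(\partial_k\phi_j)^2\le4t_j$. The Gaussian Poincaré inequality now gives
$$\operatorname{Var}\mathbb E[F|z]\le\lambda\sum_k\mathbb E\Big(\sum_{j\in I_k}h_j\partial_k\phi_j\Big)^2\le4\lambda\kappa^2\sum_jh_j^2t_j .$$
Adding the two variances proves (4). ∎

## B Proofs of the main results

### B.1 Proof of Theorem 2.1

Dividing $y$ and $A$ by $\sigma$ leaves $w$, $\Gamma$ and $h$ unchanged, so assume $\sigma=1$. Let $\Pi\in\mathbb R^{d\times M}$ have orthonormal rows spanning the rows of $Q$ and the columns of $U$. Then $d\le P+|S|$. Define
$$W=\Pi(A_O\bar x_O+z),\qquad b=\Pi U,\qquad a=\Sigma_Wb=\Pi A_S\Gamma^{-1/2}.$$
Then $\eta=b^\top W$ and $b^\top a=I$. With $W^\perp=W-a\eta$, we have
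$$\Pi(y-A_O\mathbb Ex_O)=aw+W^\perp .$$
So $Qy$ is a function of $(w,W^\perp)$.

The conditional density of $\eta$ given $W^\perp$ is proportional to $p_W(a\eta+W^\perp)$. Its negative logarithmic gradient is $a^\top\rho(W)$. Apply the log-Sobolev inequality conditionally, and then Lemma A.1 with $G=\Pi A_O$ to each column of $b$:
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\eta|W^\perp)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\mathbb E\|a^\top\rho(W)-\eta\|^2\le2\kappa^3(1+\lambda)\sum_jt_j\|h_j\|^2 .$$
The numbers $t_j/(\kappa^2(1+\lambda))$ lie in $[0,1]$ and sum to at most $d$. The last sum is therefore at most $\kappa^2(1+\lambda)\mathcal E_d(h)$. Since $x_S$ is independent of $W$, part 1 follows.

Under the product law in part 1, the posterior mean of $x_n$ given $(w,W^\perp)$ is $g_n(w)$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathbb E\big(\mathbb E[x_n|w,W^\perp]-g_n(w)\big)^2\le\varepsilon .$$
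The left side is the excess risk of $g_n(w)$ over the best function of $(w,W^\perp)$. This proves part 2. ∎

### B.2 Proof of Theorem 3.1

We first show that boundary values and a short message are of little help in denoising.

**Lemma B.1.** On $\mathbb Z^2$, let $Y=q(D)\bar x+Z$, where $q$ is a positive even trigonometric polynomial. Let $\Lambda$ be a square of side $\ell$, and let $\zeta$ be independent of $(\xi,Z)$. Let $\mu$ be any random variable with at most $e^{\beta\ell^2}$ values. For $\tau>0$, every estimator of $x_\Lambda$ based on $(Y,\zeta,\xi_{\Lambda^c},\mu)$ has mean square error per pixel at least
$$\operatorname{mmse}(q^2+\tau)-\frac2\tau\Big(\beta+\frac C\ell\Big),$$
where $C$ depends only on $q$, $\tau$ and $r$.

*Proof.* Let $Y'=\sqrt\tau\,x_\Lambda+Z'$, with fresh noise. Remove from $(Y',Y_\Lambda)$ the observations in a sufficiently wide boundary strip, of width independent of $\ell$. What remains is independent of $(\xi_{\Lambda^c},Y_{\Lambda^c})$.

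The strip contains $O(\ell)$ observations of bounded signals in independent unit noise. Their mutual information with all the other variables is $O(\ell)$. The chain rule gives
$$I(Y';\xi_{\Lambda^c}|Y)\le I(Y',Y_\Lambda;\ \xi_{\Lambda^c},Y_{\Lambda^c})\le C\ell .$$
Consequently
$$I(x_\Lambda;Y'\,|\,Y,\zeta,\xi_{\Lambda^c},\mu)\ \ge\ I(x_\Lambda;Y'|Y)-C\ell-\beta\ell^2 .$$
By (F2), the left side is at most $\tau/2$ times the total error of the estimator. By (F2) and (F4), the first term on the right is at least $\frac\tau2\ell^2\operatorname{mmse}(q^2+\tau)$. ∎

**Lower bound.** Fix $t>0$ and choose $q$ with $\gamma+t/4\le q^2\le\gamma+t/2$. Merge the blocks into squares of a large fixed side $\ell$. This preserves $\beta$, multiplies $P$ by a constant, and leaves out a vanishing fraction of the pixels. Clip the estimator to $[0,1]$, and consider one merged block $\Lambda$.

*Step 1: isolate the block.* Let $\Lambda'$ be a larger concentric square, and condition on the latents in $\Lambda'\setminus\Lambda$. Let $S$ be the pixels that use a latent in $\Lambda$, and $O$ those that use a latent outside $\Lambda'$. These sets are disjoint for large $\Lambda'$. All other pixels are now known, and we subtract their contribution from $y$. Theorem 2.1 then applies to $(x_S,x_O)$ with $\kappa=(4r+1)^2$.

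Call a quantity *negligible* if its limit superior as $N\to\infty$ tends to zero as $\Lambda'$ grows, uniformly in the conditioned values. The set $S$ stays fixed in these limits.

*Step 2: compute the matched filter.* Put $\varphi=1/(\sigma^2+(1-p)s)$. For $i\in S$, let $u=\varphi(D)e_i$. Then
$$A^\top Au=v_1+v_2,\qquad v_1=\gamma(D)e_i,\qquad v_2=(\chi-p)(D)u .$$
Approximate $\gamma$ and $\varphi$ uniformly by trigonometric polynomials. This shows that $\|1_Ov_1\|$ is negligible. It also shows that $v_2$ is a fixed finite combination of shifts of $k$, up to an arbitrarily small $\ell^2$ error. Hence $\mathcal E_{cP}(v_2)\to0$ for every fixed integer $c$.

Let $C_O$ be the conditional covariance of $x_O$, extended by zero. It has norm at most $\kappa$. It agrees with $s(D)$ except on rows and columns within distance $3r$ of $\Lambda'$. So $C_Ov_1$ and $(C_O-s(D))v_2$ have negligible norms. Using $A\chi(D)=A$, we get, up to a negligible vector,
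$$\Sigma Au=A\big(C_O(v_1+v_2)+\sigma^2u\big)\approx A\big((1-p)s+\sigma^2\big)(D)u=Ae_i .$$
Since $\Sigma\succeq\sigma^2I$, the vector $A^\top\Sigma^{-1}Ae_i-v_1-v_2$ has negligible norm.

Reading this on $S$ shows that $\Gamma-\gamma(D)_{SS}$ is negligible. For large $\Lambda'$ and $N$, therefore,
$$\tfrac12(\min\gamma)\,I\preceq\Gamma\preceq q^2(D)_{SS}. \tag{6}$$
Reading it on $O$, and using (6), shows that $\mathcal E_{cP+|S|}(h)$ is negligible. So is the constant $\varepsilon$ of Theorem 2.1.

*Step 3: pass to Gaussian noise.* Replace the law of $(x_S,\eta,W^\perp)$ by the product law of Theorem 2.1. Keep the conditional distribution of the message given these variables. The error per pixel on $\Lambda$ changes by at most the total variation distance, which is at most $\sqrt\varepsilon$.

Now consider the field $Y$ of Lemma B.1. Given $\xi_{\Lambda^c}$, it is a Gaussian observation of $x_S$ with precision $q^2(D)_{SS}$. By (6) and (F4), the pair $(w,W^\perp)$ under the product law can be simulated from $Y$, $\xi_{\Lambda^c}$ and independent randomness. Lemma B.1 with $\tau=t/2$ bounds the original error per pixel below by
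$$\operatorname{mmse}(\gamma+t)-\frac4t\Big(\beta+\frac C\ell\Big),$$
up to a negligible term. The bound is uniform over blocks. Let $N$, then $\Lambda'$, then $\ell$ tend to infinity.

**Upper bound.** Up to a known constant image,
$$A^\top y=p(D)\bar x+k*\bar x+\sigma A^\top z .$$
Since $\|k\|_\infty\to0$, grid averages of $\chi-p$ against continuous functions tend to zero. The identity $\chi^2=\chi$ then gives $(\chi-p)^2\to p(1-p)$ in the same sense.

By (F3), the finite-dimensional laws of $k*\bar x$ converge to those of a Gaussian field with spectrum $p(1-p)s$. The limit is independent of any fixed finite set of latents, because the terms involving them can be deleted with vanishing error. The last term above is Gaussian with limiting spectrum $\sigma^2p$.

Jointly with $x_0$, the centered zero-filled image thus converges locally in law to $p(D)\bar x$ plus independent Gaussian noise of spectrum $p^2/\gamma$. The invertible filter $\gamma^{1/2}/p$ turns this field into $\gamma^{1/2}(D)\bar x+Z$. Bounded continuous functions of finitely many of its coordinates therefore have risk arbitrarily close to $\operatorname{mmse}(\gamma)$. Each such function is admissible for large $P$, and its risk passes to the limit. ∎

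### B.3 Proofs of Corollaries 3.2 and 3.3

Write $\gamma_\sigma$ for (2). If $\sigma'<\sigma$, then $\gamma_{\sigma'}\ge\gamma_\sigma+t$ for some $t>0$. So every continuity point of the monotone function $\sigma\mapsto\operatorname{mmse}(\gamma_\sigma)$ is regular.

For a point mask, each $k_j$ is a sum of at most $N$ independent centered terms of size $O(1/N)$. Hence $\mathbb E\sum_jk_j^4=O(1/N)$. For a line mask, $k$ is supported on one row, and the same calculation gives $O(N^{-1/2})$. Since $\mathcal E_P(k)^2\le P\sum_jk_j^4$, the hypothesis of Theorem 3.1 holds in probability. Passing to almost surely convergent subsequences proves Corollary 3.2.

For Corollary 3.3, fix $j$ and use blocks of side $2^j$. The output on a block depends only on $O(4^j)$ entries of $By$ and on $O(c_j)$ decoder activations at level $j$. The latter are absent if the network is shallower. The U-Net thus belongs to $\mathcal C(O(4^j),O(c_j4^{-j}))$. Apply Theorem 3.1, then let $j\to\infty$ and $t\downarrow0$. ∎

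### B.4 Proof of Theorem 3.4

Let $\delta_N=M/N$, which tends to $\delta$ in probability. In this section, set $h_0=0$ and $h_j=k_j/\delta_N$ for $j\ne0$. The centered and normalized zero-filled image is
$$u=\bar x+h*\bar x+(\sigma/\delta_N)A^\top z .$$
Its noise variance is $\tau^2=(\sigma^2+(1-\delta_N)v)/\delta_N$. For $S=\{0\}$, the vector $Ae_0$ is an eigenvector of $\Sigma$. A direct calculation gives $\Gamma=\tau^{-2}$ and shows that the coefficients in (1) are $h_j/\tau$. Constants below may depend on $\epsilon,\delta,\sigma$ and the pixel law.

**Step 1: the kernel.** Hoeffding's inequality gives $\mathbb E\exp(cNk_j^2)\le2$. So $N^{-1}\sum_j\exp(cNk_j^2)\le C$ with probability at least $1-\epsilon/2$. On this event, using Jensen's inequality for the second bound,
$$\sum_jk_j^4\le\frac CN,\qquad\mathcal E_P(k)\le C\,\frac PN\log\frac{eN}P\quad\text{for all }P\le N. \tag{7}$$
Theorem 2.1 now gives the upper bound. Its first part also gives $R_0\to\operatorname{mmse}(\gamma)$.

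We next reverse the second inequality in (7). Let $F_t$ be the Euclidean distance from $k$ to the cube $[-t/\sqrt N,t/\sqrt N]^N$. Each $k_j$ has variance of order $1/N$. The Berry–Esseen theorem gives a constant $C_1$ such that $\mathbb EF_t^2\ge e^{-C_1t^2}$ for all integers $t\ge1$ with $e^{-C_1t^2}\ge N^{-1/4}$.

The function $F_t$ is convex and $O(N^{-1/2})$-Lipschitz in the mask variables, so $\operatorname{Var}F_t=O(1/N)$ by (F1). Chebyshev's inequality shows that, with probability tending to one, $F_t^2\ge\frac14e^{-C_1t^2}$ for all these $t$. By Cauchy–Schwarz and (7), at least $cNe^{-2C_1t^2}$ entries of $k$ exceed $t/\sqrt N$ in absolute value.

When $P/N$ is below a small constant, take $t=\lfloor(\log(N/P)/(4C_1))^{1/2}\rfloor$. For larger $P$, use $\|h\|^2=1/\delta_N-1$. In both cases
$$\mathcal E_{P-1}(h)\ge c\,\frac PN\log\frac{eN}P . \tag{8}$$

**Step 2: a nonlinear correction.** Let $X$ have the law of $\bar x_0$. Let $g$ be its posterior mean given $Y=X+\tau Z$, with error $m$. The function $g$ and all its derivatives are bounded. Put $\psi(y)=g(y)-my/\tau^2$. Then
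$$\mathbb Eg'(Y)=\frac m{\tau^2},\qquad\mathbb E\psi(Y)=\mathbb E\psi'(Y)=0,\qquad\mathbb E[X\psi(Y)]=v-m-\frac{vm}{\tau^2}>0 .$$
The last inequality says that $m$ is below the best linear error. It is strict because $g$ is bounded and the best linear rule is not. Set $c_*=\mathbb Eg'(Y)\,\mathbb E[X\psi(Y)]$, which is bounded below for $\delta_N$ near $\delta$.

Let $\Delta=\bar x_0-g(u_0)$. We claim that
$$\operatorname{Cov}(\Delta,\psi(u_j))=-c_*h_j+r_j\quad(j\ne0),\qquad\sum_{j\ne0}r_j^2\le\frac CN . \tag{9}$$
Write $u_0=\bar x_0+h_j\bar x_j+\zeta_1$ and $u_j=\bar x_j+h_j\bar x_0+\zeta_2$. The pair $\zeta$ is independent of $(x_0,x_j)$. It is a Gaussian vector plus $\sum_{i\ne0,j}a_i\bar x_i$, where $a_i=(h_i,h_{i-j})$. Its variances are $\tau^2-vh_j^2$. Its covariance is $O(|h_j|)$, because $A^\top A$ is a projection and so $(h*h)_j=(1/\delta_N-2)h_j$.

Let $F(\zeta)$ be the average of $\Delta\,\psi(u_j)$ over $(x_0,x_j)$. Its derivatives grow at most linearly. Replace the $\bar x_i$ one at a time by Gaussians of the same variance. Expand each replacement to third order, and then apply the same replacement to the third derivatives. This gives
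$$\mathbb EF(\zeta)=\mathbb EF(\tilde\zeta)+\frac{\mathbb EX^3}6\sum_i\mathbb E\,\partial_{a_i}^3F(\tilde\zeta)+O\Big(\sum_i\|a_i\|^4+\Big(\sum_i\|a_i\|^3\Big)^2\Big),$$
where $\tilde\zeta$ is Gaussian with the covariance of $\zeta$. By (7), $\sum_i\|a_i\|^3=O(N^{-1/2})$ and the remainder is $O(1/N)$.

Expand both Gaussian terms around the case of two independent copies of $(X,Y)$.

- The first is $-c_*h_j+O(h_j^2)$. Its other first-order terms contain the factor $\mathbb E\psi'(Y)=0$.
- In the second, the identities $\mathbb E[X-g(Y)]=\mathbb E\psi(Y)=\mathbb E\psi'(Y)=0$ leave only a bounded multiple of $\sum_ih_ih_{i-j}^2$. The error is $O(|h_j|N^{-1/2})$.

The same replacement shows that $\mathbb E\Delta$ and $\mathbb E\psi(u_j)$ are $O(N^{-1/2})$. Writing $h^2$ for the entrywise square, we obtain
$$|r_j|\le C\big(h_j^2+|(h*h^2)_j|+1/N\big).$$
Convolution with $h$ has bounded operator norm, so (7) proves (9).

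**Step 3: the gain.** For a set $J$ of nonzero offsets, let
$$\Psi=\sum_{j\in J}h_j\big(\psi(u_j)-\mathbb E\psi(u_j)\big),\qquad K=A^\top A/\delta_N .$$
Resampling $x_i$ changes $\Psi$ by at most
$$\Big|\sum_{j\in J}h_j\psi'(u_j)K_{ji}\Big|+C\sum_{j\in J}|h_j|K_{ji}^2 .$$
Both $K$ and its entrywise square have operator norm at most $1/\delta_N$. The Efron–Stein inequality in $x$ and the Poincaré inequality in $z$ give $\mathbb E\Psi^2\le C\|h_J\|^2$.

By (9), adding the best multiple of $\Psi$ to $g(u_0)$ lowers the risk by at least
$$C^{-1}\big(c_*\|h_J\|-\sqrt{C/N}\big)_+^2\ \ge\ c\|h_J\|^2-C/N .$$
Take for $J$ the positions of the $P-1$ largest $|h_j|$. The lower bound follows from (8), since $P\log(eN/P)\ge\log N$.

For a square patch with $P\ge\alpha N$, let $J$ be its nonzero offsets. Then $\mathbb E\|k_J\|^2\ge c\alpha$, and $\operatorname{Var}\|k_J\|=O(1/N)$ by (F1). The corrected estimator uses the same function at every pixel. This proves the last statement. ∎

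### B.5 Proof of Theorem 3.5

Part 1 follows from Corollaries 3.2 and 3.3, since $\gamma<\delta/((1-\delta)v)$ and enlarging $P$ can only help.

For part 2, choose $\gamma_0>0$ with $\gamma_0v+2H<\delta$. Put $m_t=\operatorname{mmse}(t\gamma_0)$, with $m_0=v$, and define $\delta_t$ by $\delta_t/(1-\delta_t)=\gamma_0m_{t-1}$. By (F2),
$$\sum_{t\ge1}\delta_t\le\gamma_0v+2H<\delta .$$
Choose $T$ with $m_T<\epsilon/2$. Realize the mask as the union of independent point masks $\chi_1,\dots,\chi_T$, of densities $\delta_1,\dots,\delta_T$, and one further independent mask. In (3), let $B_t=\delta_t^{-1}\chi_t(D)A^\top$, and let $g_t$ be the scalar posterior mean at precision $t\gamma_0$.

First take $\sigma=0$. The $t$-th bracket in (3) equals $x+a^t$, where
$$a^t=(\chi_t/\delta_t-1)(D)\,e,\qquad e=x-x^{t-1}.$$
Let $n,i,j$ be independent uniform pixels. We prove by induction that the values of $(x,a^1,\dots,a^t)$ at the four points $n,\ n+i,\ n+j,\ n+i+j$ converge in law to four independent copies of
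$$\mathrm{Law}(x_0)\otimes\mathcal N(0,1/\gamma_0)^{\otimes t}.$$
This is clear for $t=0$. Assume it for $t-1$.

The error $e$ is a bounded continuous pointwise function of these variables, with limiting mean $0$ and variance $m_{t-1}$. Normalize its Fourier coefficients by $e_n=\sum_\omega\hat e(\omega)\exp(\mathrm i\omega\cdot n)$. Asymptotic independence at two of the points gives $\sum|\hat e|^2\to m_{t-1}$ in probability. At all four points, it gives
$$\mathbb E\sum_\omega|\hat e(\omega)|^4=\mathbb E[e_ne_{n+i}e_{n+j}e_{n+i+j}]\to0 .$$

Condition on $x$, the earlier masks and the four points. Then $a^t$ is a sum of independent centered terms, one for each pair $\pm\omega$, of size $O(\|\hat e\|_\infty)$. Its covariance at points $n',n''$ is
$$\frac{1-\delta_t}{\delta_t}\sum_\omega\Big(|\hat e(\omega)|^2\exp(\mathrm i\omega\cdot(n'-n''))+\hat e(\omega)^2\exp(\mathrm i\omega\cdot(n'+n''))\Big)+O(\|\hat e\|_\infty^2).$$
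Differences of two distinct corners are uniform on the grid. Sums of two corners, equal or not, take each value with probability at most $4/N$. By Parseval's identity, the covariance matrix converges in probability to $\gamma_0^{-1}I_4$. The Lindeberg theorem completes the induction.

The noiseless risk therefore tends to $m_T$. The network is Lipschitz in $y$, with a constant independent of $N$ and of the masks. Noise thus changes the root mean square error by at most $C_T\sigma$, and we choose $\sigma_0$ accordingly. Finally, for each full mask, fix a decomposition whose risk is at most the conditional average. ∎
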